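\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\def\D{\mathcal{D}}
\def\St{\mathcal{S}}
\def\F{\mathcal{F}}
\def\U{\mathcal{U}}
\def\e{\epsilon}
\def\R{\mathbb{R}}
\def\one{\mathbf{1}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\ext}{ex}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{The Cost of Removing Loose Entries from\\ Locally Private Mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An extreme point of the local differential privacy polytope may have loose entries, on which no privacy constraint is tight. Splitting outputs removes these entries and produces a staircase mechanism. We ask how many outputs this takes. For extreme points with $k$ outputs and any number of inputs, we show that the worst case is $\frac12k^2\log_2k-\Theta(k^2)$, at every privacy level $\e>0$. The same number of outputs is necessary and sufficient for staircase mechanisms to be optimal in all decision problems with $k$ actions. With a smaller number $\ell$ of outputs, the worst-case loss is $2^{-(1+o(1))\ell/k}$, up to factors polynomial in $k$, until $\ell$ is within $O(k^2)$ of this threshold.
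\end{abstract}

\maketitle

\section{Introduction}

Under local differential privacy, each individual randomises their own data before reporting it. If the data take $n$ values and the report takes $k$ values, the mechanism is an $n\times k$ stochastic matrix, and privacy means that two entries in a common column differ by a factor of at most $e^\e$. These matrices form a polytope.

There are two standard ways to narrow the search for a good mechanism. The first is to pass to extreme points, where linear and convex utilities are maximised. The second is to pass to the \emph{staircase} mechanisms of Kairouz, Oh and Viswanath \cite{KOV16}, in which the ratio of any two entries of a non-zero column is $1$ or $e^{\pm\e}$. Every private mechanism is a post-processing of a staircase mechanism \cite{KOV16,AG25}. Moreover, the staircase mechanisms without non-zero constant columns are precisely those that no other private mechanism strictly dominates in the Blackwell order; see \cite[Theorem 5]{NPL26} and the references there.

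Holohan, Leith and Mason \cite{HLM17} found that the two reductions disagree. They called an entry \emph{loose} if no privacy constraint is tight on it. They showed that extreme points with $2$ or $n$ non-zero columns have no loose entries, and they gave an extreme point with five rows and four non-zero columns which has one. Their example becomes a staircase mechanism once one column is split in two. This suggests the question studied here: \emph{how many outputs does a staircase mechanism need in order to reproduce an extreme point with $k$ outputs?}

The question has a direct statistical meaning. A decision problem with $k$ actions always has an optimal private mechanism with $k$ outputs, since outputs leading to the same action can be merged. That mechanism may however be dominated, in the sense that it withholds information which could be released at no further cost in privacy. We are asking how many outputs are needed to be both optimal and undominated.

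The linear programming argument of \cite{KOV16} shows that $n$ outputs suffice. For tests between two hypotheses, Ghazi, Nasser, Calmon and Issa \cite{GNCI26}, sharpening work of Pensia, Asadi, Jog and Loh \cite{PAJL23}, showed that no splitting is needed: for convex objectives, the best mechanism with $k$ outputs can be taken to be a staircase mechanism. Ravi \cite{Rav26} describes the columns of optimal staircase mechanisms for several hypotheses. For the general question we know of no earlier bound that is polynomial in $k$ and independent of $n$, and of no lower bound beyond that implied by the example of \cite{HLM17}.

We show that the worst case $\sigma(k)$, over all $n$, satisfies
\[
\tfrac12k^2\log_2k-1.21\,k^2\;\le\;\sigma(k)\;\le\;\tfrac12k^2\log_2k-k^2+2k
\]
for every $\e>0$ and all large $k$. When $k$ is a power of two, the upper bound is correct to within $o(k^2)$. Insisting on a staircase mechanism can therefore double the number of bits in a report, and asymptotically it can do no worse. The bound $n$ turns out to be exact until $n$ is within $O(k^2)$ of $\sigma(k)$. We also show that, below this point, each additional bit of accuracy costs about $k$ staircase outputs.

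Our lower bound uses ideas from the theory of threshold functions. H\aa stad \cite{Has94} and Alon and V\~u \cite{AV97} force very large weights by ordering the subsets of a set and tying the coefficient of each subset to that of its predecessor. Goldmann used H\aa stad's method to obtain long geometrically increasing sequences of subset sums (see \cite{GGJ17}). Indexing by the binary expansions of $0,\dots,k-1$ goes back to Lindstr\"om's work on coin weighing \cite{Lin65}. What we add is a single extreme point which carries such a sequence, of nearly maximal length, in every column at once, and which keeps this property under perturbation.

Section~\ref{sc:notation} contains the definitions. Section~\ref{sc:prelim} gives their interpretation and the upper bounds. The construction and the main theorems are in Section~\ref{sc:main}. Section~\ref{sc:disc} lists some consequences, and Section~\ref{sc:conc} concludes.

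\section{Notation and Background}\label{sc:notation}

Throughout, $\e>0$, $t=e^\e$ and $\theta=t-1$. Logarithms are to base $2$. The constants in $O(\cdot)$ are absolute, while those in $O_\e(\cdot)$ may depend on $\e$. We write $\one$ for a vector of ones, $\one_X$ for the indicator vector of a set $X$, $e_j$ for a standard basis vector, and $\ext(\mathcal P)$ for the set of extreme points of a polytope $\mathcal P$.

Let $\beta(k)$ be the total number of ones in the binary expansions of $0,\dots,k-1$. Clearly $\beta(k)=\frac12k\log k$ if $k$ is a power of two. In general \cite{McI74},
\begin{equation}\label{eq:beta}
\tfrac12k\log(3k/4)\le\beta(k)\le\tfrac12k\log k.
\end{equation}

\subsection{The privacy polytope}

\begin{definition}[Privacy polytope]
The polytope $\D_{n,k}$ consists of the nonnegative $n\times k$ matrices $A$ with $A\one=\one$ and $a_{ij}\le t\,a_{i'j}$ for all $i,i',j$.
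\end{definition}

A \emph{representation} of a stochastic matrix $A$ is a pair $(m,y)$ with
\begin{equation}\label{eq:rep}
a_{ij}=m_j+\theta y_{ij},\qquad 0\le y_{ij}\le m_j .
\end{equation}
A stochastic matrix with a representation lies in $\D_{n,k}$. Conversely, every $A\in\D_{n,k}$ has the \emph{standard} representation, in which $m_j=\min_ia_{ij}$. In any representation, $\sum_jy_{ij}$ is independent of $i$.

\subsection{Staircase mechanisms}

A \emph{staircase column} of \emph{weight} $\mu\ge0$ is a vector $\mu(\one+\theta z)$ with $z\in\{0,1\}^n$. A \emph{staircase mechanism} is a stochastic matrix made of such columns.

\begin{definition}[Staircase number]
Write each column of $A\in\D_{n,k}$ as a sum of staircase columns, called its \emph{pieces}. The least possible total number of pieces is denoted by $s(A)$.
\end{definition}

Such a decomposition exists by \eqref{eq:rep}, since $[0,1]^n=\conv\{0,1\}^n$. Placed side by side, the pieces form a staircase mechanism from which $A$ is recovered by merging outputs.

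\textbf{Note:} A decomposition into pieces gives a representation in which $m_j$ is the total weight of the pieces of column $j$. In this representation, $y_{ij}$ and $m_j-y_{ij}$ are subset sums of the weights of those pieces.

\begin{example}\label{ex:hlm}
Without its zero column, the extreme point found in \cite{HLM17} is
\[
A=\frac1{3+2t}\begin{pmatrix}1&1&2t&1\\t&1&2&t\\t&t&2&1\\1&t&2&t\\1&1&1+t&t\end{pmatrix}.
\]
Only the third column fails to be a staircase column, and it is proportional to $(t,1,1,1,t)^T+(t,1,1,1,1)^T$. Hence $s(A)=5$.
\end{example}

The set $\{B\in\D_{n,k}:s(B)\le\ell\}$ is a finite union of polytopes. Let $\St_{n,k,\ell}$ be its convex hull. This consists of the mechanisms obtained by choosing a staircase mechanism with at most $\ell$ outputs, using public randomness, and post-processing its output. We compare mechanisms in total variation:
\[
\dist(A,B)=\max_i\tfrac12\sum_j|a_{ij}-b_{ij}|.
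\]

\begin{definition}
For $n,k,\ell\ge1$, let
\[
\sigma(n,k)=\max_{A\in\ext(\D_{n,k})}s(A),\qquad
\rho(n,k,\ell)=\max_{A\in\D_{n,k}}\ \min_{B\in\St_{n,k,\ell}}\dist(A,B).
\]
We write $\sigma(k)$ and $\rho(k,\ell)$ for the suprema of these quantities over $n$.
\end{definition}

\section{Preliminary results}\label{sc:prelim}

We start with the meaning of $\sigma$ and $\rho$. A \emph{decision problem} consists of a prior $\pi$ on the $n$ inputs and payoffs $u_{ij}\in[0,1]$ for taking action $j\in\{1,\dots,k\}$ when the input is $i$. The action is chosen after seeing the output of a mechanism. Payoffs that depend on a hidden hypothesis are covered by taking conditional expectations given the input.

\begin{lemma}\label{lm:meaning}
\begin{enumerate}
\item[(i)] $\rho(n,k,\ell)=0$ if and only if $\ell\ge\sigma(n,k)$.
\item[(ii)] $\rho(n,k,\ell)$ is the largest loss in optimal expected payoff, over all decision problems, caused by restricting from arbitrary $\e$-private mechanisms to staircase mechanisms with at most $\ell$ outputs.
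\item[(iii)] $\rho(n,k,\ell)$ and $\sigma(n,k)$ are non-decreasing in $n$ and in $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
A subset of a polytope has the whole polytope as its convex hull exactly when it contains every extreme point. This gives (i).

For (ii), a mechanism $Q$ followed by a decision rule $P$ has payoff $\langle G,QP\rangle$, where $g_{ij}=\pi_iu_{ij}$ and the inner product is entrywise. As $Q$ and $P$ vary, $QP$ ranges over $\D_{n,k}$. Deterministic rules suffice, so staircase mechanisms with at most $\ell$ outputs achieve $\max_{B\in\St_{n,k,\ell}}\langle G,B\rangle$. The matrices $G$ form the compact convex set $\{G\ge0:\sum_i\max_jg_{ij}\le1\}$, and $\dist(A,B)=\max_G\langle G,A-B\rangle$. By the minimax theorem,
\[
\rho(n,k,\ell)=\max_G\Bigl(\max_{A\in\D_{n,k}}\langle G,A\rangle-\max_{B\in\St_{n,k,\ell}}\langle G,B\rangle\Bigr).
\]

For (iii), repeat a row of $A$, approximate the result, and delete the extra row. Similarly, append a zero column, approximate, and merge the last two columns. Deleting and merging are linear operations which increase neither $s$ nor $\dist$. This proves the claim for $\rho$, and (i) transfers it to $\sigma$.
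\end{proof}

The inequality in the next lemma is the argument of \cite{KOV16} in our notation.

\begin{lemma}\label{lm:n}
$\sigma(n,k)\le n$, with equality if $n\le k$.
\end{lemma}

\begin{proof}
Consider the polytope of nonnegative arrays $(\mu_{z,j})$, indexed by $z\in\{0,1\}^n$ and $j\le k$, with $\sum_{z,j}\mu_{z,j}(\one+\theta z)=\one$. Taking $\sum_z\mu_{z,j}(\one+\theta z)$ as column $j$ maps it linearly onto $\D_{n,k}$. Each extreme point of $\D_{n,k}$ is the image of an extreme array. There are only $n$ equality constraints, so that array has at most $n$ non-zero terms.

A non-singular matrix in $\D_{n,n}$ without loose entries is an extreme point \cite{HLM17}. For $n\ge2$ this applies to $(\one\one^T+\theta I)/(n+\theta)$, which has $n$ non-zero columns. Thus $\sigma(n,n)\ge n$, as is also clear for $n=1$. Now apply Lemma~\ref{lm:meaning}(iii).
\end{proof}

Two elementary facts about subset sums will be used to count pieces.

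\begin{lemma}\label{lm:split}
Suppose that in \eqref{eq:rep} we have $m_j=gM$, where $g>0$ and $M$ is a positive integer, and that $y_{ij}\in g\mathbb Z$ for all $i$. Then column $j$ is a sum of $\lfloor\log M\rfloor+1$ staircase columns.
\end{lemma}

\begin{proof}
Let $b=\lfloor\log M\rfloor$. The $b+1$ numbers $1,2,\dots,2^{b-1},M-2^b+1$ have sum $M$, and the last is at most $2^b$. Hence every integer in $[0,M]$ is a subset sum of them. Use $g$ times these numbers as weights, and for each $i$ set $z_i=1$ on a collection of pieces of total weight $y_{ij}$.
\end{proof}

\begin{lemma}\label{lm:double}
Let $d_1,\dots,d_p$ be positive subset sums of $\ell$ nonnegative numbers, with $d_{i+1}\ge2d_i$ for $i<p$. Then $\ell\ge p$.
\end{lemma}

\begin{proof}
We have $d_i>d_1+\dots+d_{i-1}$. The subset giving $d_i$ therefore contains an index that lies in none of the earlier subsets.
\end{proof}

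\textbf{Remark:} The restriction to extreme points, or equivalently the use of public randomness, matters. Take $k=2$ and rows $(1+\theta x,\,t-\theta x)/(1+t)$ for $x=0,1,\frac12,\dots,2^{2-n}$. This matrix has only one representation, and Lemma~\ref{lm:double} shows that each column needs at least $n-1$ pieces.

\subsection{Bounds independent of the number of inputs}

We now bound $s$ on extreme points. The determinant estimate in the proof is the classical one for the weights of a threshold function \cite{Mur71}. Put $H_k=k^{k/2}2^{1-k}$, which is non-decreasing in $k$.

\begin{theorem}\label{th:upper}
For all $k\ge1$,
\[
\sigma(k)\le k\bigl(\lfloor\log H_k\rfloor+1\bigr)\le\tfrac12k^2\log k-k^2+2k.
\]
\end{theorem}

\begin{proof}
Let $A$ be an extreme point. Discard its zero columns, leaving $p\le k$ columns. In the standard representation, put $x_{ij}=y_{ij}/m_j$ and $c=\sum_jy_{ij}$. Call a position \emph{fractional} if $0<x_{ij}<1$. As in \cite{HLM17}, no row has two fractional positions, since a small mass could be moved between them in either direction.

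Consider the following system in $(\mu,\gamma)\in\R^p\times\R$:
\begin{equation}\label{eq:system}
\sum_jx_{ij}\mu_j=\gamma\quad\text{for each row $i$ with no fractional position.}
\end{equation}
One solution is $(m,c)$, and we claim that it spans the solution space. If not, there is a non-zero solution with $\sum_j\mu_j+\theta\gamma=0$, and necessarily $\mu\ne0$. Put $m^\pm=m\pm h\mu$, and put $y^\pm_{ij}=x_{ij}m_j^\pm$ at non-fractional positions. At a fractional position, choose $y^\pm_{ij}$ so that row $i$ of $y^\pm$ sums to $c\pm h\gamma$. For small $h>0$ these pairs represent two matrices in the polytope with midpoint $A$. They are distinct, because every column has a position with $x_{ij}=0$, where the entries are $m_j\pm h\mu_j$. This contradiction proves the claim.

Choose $p$ independent equations from \eqref{eq:system}. By Cramer's rule, $(m,c)=g(M,C)$ with $g>0$ and $(M,C)$ integral. Here each $M_j$ is, up to sign, the determinant of a $p\times p$ matrix with one column $\one$ and $p-1$ columns of zeros and ones. Replacing each of the latter columns $x$ by $2x-\one$ multiplies the determinant by $2^{p-1}$. Hadamard's inequality now gives $M_j\le H_p\le H_k$.

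At a non-fractional position, $y_{ij}\in\{0,m_j\}$. At a fractional position, $y_{ij}$ is $c$ minus a sum of such terms. Hence $y_{ij}\in g\mathbb Z$ throughout, and Lemma~\ref{lm:split} applies to every column.
\end{proof}

Rounding to a coarser grid gives an approximate version.

\begin{theorem}\label{th:round}
For all $k,\ell\ge1$, we have $\rho(k,\ell)\le tk\,2^{-\lfloor\ell/k\rfloor}$.
\end{theorem}

\begin{proof}
Let $b=\lfloor\ell/k\rfloor$ and $g=2^{-b}$. We may assume that $tkg<1$. Take $A\in\D_{n,k}$ in its standard representation. We may also assume that every $m_j<1$, as otherwise $s(A)=1$.

Round all $m_j$ and $y_{ij}$ down to multiples of $g$. Then lower the $y_{ij}$ further, keeping them nonnegative multiples of $g$, until all their row sums equal the smallest one. Formula \eqref{eq:rep} now gives a matrix $A'\le A$ with a common row sum $Z$. Some row was untouched by the second step, so $Z\ge1-kg-\theta kg=1-tkg$.

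The matrix $B=A'/Z$ lies in $\D_{n,k}$, and $s(B)\le kb\le\ell$ by Lemma~\ref{lm:split}. Both $A$ and $B$ dominate $A'$ entrywise, so $\dist(A,B)\le1-Z\le tkg$.
\end{proof}

\section{Extreme points with large staircase number}\label{sc:main}

In this section, $k$ exceeds a sufficiently large absolute constant. We first choose column weights $m$ which are determined, up to scale, by rows without loose entries. We then add rows whose loose entries form a long doubling sequence in each column. Lemma~\ref{lm:double} will force one extra piece for each added row.

\subsection{The column weights}

Identify a nonnegative integer with the set of positions of the ones in its binary expansion, so that $|v|$ is the number of ones in $v$. Put
\[
r=\lfloor\tfrac12\log k\rfloor,\qquad q=\lfloor r/4\rfloor,\qquad \eta=2^{-q}=\Theta(k^{-1/8}),\qquad k_0=2^r\lfloor k/2^r\rfloor.
\]
Let $\Omega=\{0,\dots,k_0-1\}$; its members will index the columns. Let $R$ be the set of the $r$ lowest binary positions $0,\dots,r-1$. The family $\Omega$ is closed under taking subsets and under $v\mapsto v\cup R$. In particular, $2^{|v|}\le k$ for $v\in\Omega$. Let $T_1<\dots<T_F$ be the members, in numerical order, of
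\[
\F=\{T\in\Omega:\ |T\setminus R|\ge q,\ \ q<|T\cap R|<r\}.
\]

\begin{lemma}\label{lm:family}
We have $|T_i\cap T_{i+1}|\ge q$ for $i<F$, and
\[
\sum_{i=1}^F(|T_i|-1)=\beta(k)-k+O(k^{0.92}).
\]
\end{lemma}

\begin{proof}
The first claim is clear if $T_i\setminus R=T_{i+1}\setminus R$. Otherwise $T_i$ is the largest member of $\F$ with its part outside $R$, so $T_i\cap R=R\setminus\{0\}$. Then $|T_i\cap T_{i+1}|\ge|T_{i+1}\cap R|-1\ge q$.

Write a member of $\Omega$ as $2^rb+u$, with $0\le u<2^r$ and $0\le b<K=k_0/2^r$. By Hoeffding's inequality, the proportion of $r$-bit strings with at most $q$ ones is at most $e^{-r/8}$. Since $K\ge2^r$, the range of $b$ is covered by at most $2K/2^r$ blocks of $2^r$ consecutive integers. So the proportion of $b$ with fewer than $q$ ones is at most $2e^{-r/8}$. The number of integers in $[0,k)$ outside $\F$ is therefore at most
\[
2^r+k\bigl(3e^{-r/8}+2^{-r}\bigr)=O(k^{0.91}).
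\]
Each of them has at most $\log k$ ones, and the second claim follows.
\end{proof}

Given real numbers $(V_T)_{T\in\Omega}$, define
\begin{equation}\label{eq:mw}
m_v=\sum_{T\in\Omega,\ T\supseteq v}V_T\quad(v\in\Omega),\qquad
w(X)=\sum_{v\in X}(-1)^{|v|}m_v\quad(X\subseteq\Omega).
\end{equation}
The map $V\mapsto m$ is unitriangular, and hence bijective. For $U\subseteq T\in\Omega$, define the \emph{cell}
\[
C(T,U)=\{v\in\Omega:v\cap T=U\},
\]
and call $(-1)^{|U|}$ its \emph{sign}. For fixed $T$, these cells partition $\Omega$. We have
\begin{equation}\label{eq:cell}
w(C(T,U))=(-1)^{|U|}\sum_{U\subseteq T'\subseteq T}V_{T'}.
\end{equation}
Indeed, the coefficient of $V_{T'}$ on the left is zero unless $T'\supseteq U$. In that case it is $(-1)^{|U|}\sum_{Y\subseteq T'\setminus T}(-1)^{|Y|}$, which vanishes unless $T'\subseteq T$.

We now choose $V$. Fix a \emph{depth} $N$ with $3\le N\le F$. The sets $T\in\Omega$ containing $R$ are \emph{top} sets. The top sets and $T_1,\dots,T_N$ are \emph{active}, and all other members of $\Omega$ are \emph{idle}. Each active $T\ne T_1$ has a \emph{parent} $T^-$: the parent of $T_i$ is $T_{i-1}$, and the parent of a top set is $T_N$. In both cases $|T\cap T^-|\ge q$. For such $T$, let
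\[
\U(T)=\{U\subseteq T^-:\ U\not\supseteq T\cap T^-,\ \ |U|\not\equiv|T|\ (\mathrm{mod}\ 2)\}
\]
and
\[
X_T=C(T,T)\cup\bigcup_{U\in\U(T)}C(T^-,U).
\]
This union is disjoint, because $v\supseteq T$ implies $v\cap T^-\supseteq T\cap T^-$. For idle $T$, let $X_T=C(T,T)$.

Set $V_T=0$ for idle $T$, set $V_{T_1}=1$, and for the other active sets put
\begin{equation}\label{eq:rec}
V_T=\sum_{U\in\U(T)}\bigl|w(C(T^-,U))\bigr|.
\end{equation}
This is a valid recursion by \eqref{eq:cell}, since the active subsets of $T_i$ are among $T_1,\dots,T_i$. For the same reason, the number $W_i:=V_{T_i}$ is the same for all depths $N\ge i$. Equations \eqref{eq:cell} and \eqref{eq:rec} give
\begin{equation}\label{eq:balance}
w(X_T)=0\qquad\text{for all }T\in\Omega\setminus\{T_1\}.
\end{equation}

The cells $C(T_i,U)$ are said to have \emph{level} $i$. There are $h_i=2^{|T_i|-1}$ of each sign, and $\eta^{-2}\le h_i\le k/2$.

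\begin{lemma}\label{lm:growth}
Let $1\le i\le N$.
\begin{enumerate}
\item[(i)] If $T^-=T_i$, then $(1-2\eta)h_iW_i\le V_T\le(1+\eta)h_iW_i\le kW_i$.
\item[(ii)] $\sum_{l<i}W_l\le\eta W_i$, and $W_i\le|w(C)|\le(1+\eta)W_i$ for each cell $C$ of level $i$.
\item[(iii)] $W_N\le m_v\le k^2W_N$ for all $v\in\Omega$.
\end{enumerate}
\end{lemma}

\begin{proof}
All $V_T$ are nonnegative, so \eqref{eq:cell} gives $|w(C)|\ge W_i$. If $T^-=T_i$, at most $2^{|T_i|-q}=2\eta h_i$ subsets of $T_i$ contain $T\cap T_i$. Hence $(1-2\eta)h_i\le|\U(T)|\le h_i$, which gives the lower bound in (i).

In particular, $W_{l+1}\ge\frac12\eta^{-2}W_l$ for $l<N$, and so $\sum_{l<i}W_l\le4\eta^2W_i\le\eta W_i$. Now \eqref{eq:cell} gives the rest of (ii), and \eqref{eq:rec} gives the upper bounds in (i).

Finally, $v$ is contained in the top set $v\cup R$, so $m_v\ge W_N$. Also, $m_v$ is a sum of at most $k$ terms, each at most $kW_N$.
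\end{proof}

\subsection{Loose entries at every scale}

The next lemma shows that the signed sums $w(X)$ are dense on a logarithmic scale, even if their sign is prescribed and one column must be avoided.

\begin{lemma}\label{lm:dense}
Let $j\in\Omega$ and $W_2\le y\le W_N$. There is a set $X\subseteq\Omega\setminus\{j\}$ which is a disjoint union of cells, all of level at most $N$ and of sign $-(-1)^{|j|}$, such that
\[
(1-4\eta)y\le|w(X)|\le(1+\eta)y.
\]
\end{lemma}

\begin{proof}
Choose $i$ with $2\le i<N$ and $W_i\le y\le W_{i+1}$. Call a cell \emph{usable} if it has the required sign and does not contain $j$. Each level $l$ has at least $h_l-1$ usable cells. Select
\[
a=\min\{\lfloor y/W_i\rfloor,\ h_i-1\}\ge1
\]
usable cells of level $i$.

The cells $C(T_i,U)$ and $C(T_{i-1},U')$ can meet only if $U$ and $U'$ agree on $T_i\cap T_{i-1}$. Each selected cell thus meets at most $2\eta h_{i-1}$ cells of level $i-1$. The number $b_0$ of usable cells of level $i-1$ which avoid the selected cells therefore satisfies
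\[
b_0\ge h_{i-1}-1-2a\eta h_{i-1}\ge(1-3a\eta)h_{i-1}.
\]
Since $h_{i-1}W_{i-1}\ge(1-\eta)W_i$ by Lemma~\ref{lm:growth}(i), we obtain
\begin{equation}\label{eq:b0}
b_0W_{i-1}\ge(1-4a\eta)W_i,
\end{equation}
this being trivial if $3a\eta\ge1$. Select $b=\min\{\lfloor(y-aW_i)/W_{i-1}\rfloor,\,b_0\}$ of these cells. Let $X$ be the union of all selected cells, and put $y'=aW_i+bW_{i-1}\le y$.

By Lemma~\ref{lm:growth}(ii), $y'\le|w(X)|\le(1+\eta)y'$. It remains to show that $y-y'\le4\eta y$. There are three cases.
\begin{enumerate}
\item If $a<\lfloor y/W_i\rfloor$, then $y'\ge(h_i-1)W_i\ge\frac{1-\eta}{1+\eta}W_{i+1}\ge(1-2\eta)y$.
\item If $a=\lfloor y/W_i\rfloor$ and $b<b_0$, then $y-y'<W_{i-1}\le\eta y$.
\item If $a=\lfloor y/W_i\rfloor$ and $b=b_0$, then \eqref{eq:b0} gives $y-y'<W_i-b_0W_{i-1}\le4a\eta W_i\le4\eta y$.\qedhere
\end{enumerate}
\end{proof}

Put
\[
\kappa=2(1+10\eta),\qquad J=J_N=\left\lfloor\frac{\log(W_N/W_2)}{\log\kappa}\right\rfloor.
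\]
For $j\in\Omega$ and $1\le p\le J$, let $X_{j,p}$ be given by Lemma~\ref{lm:dense} with $y=\kappa^{p-1}W_2$, and let $d_{j,p}=|w(X_{j,p})|$. Also put $d_{j,J+1}=m_j$, noting that $m_j\ge W_N\ge\kappa^JW_2$. For $1\le p\le J$ we then have
\begin{equation}\label{eq:ratio}
\frac{d_{j,p+1}}{d_{j,p}}\ge\kappa\,\frac{1-4\eta}{1+\eta}\ge2(1+10\eta)(1-5\eta)\ge2(1+4\eta).
\end{equation}

\subsection{The extreme points}

Call $f\in[0,1]^\Omega$ \emph{balanced} if $\sum_v(-1)^{|v|}m_vf_v=0$. Given such an $f$, put $x_v=f_v$ when $|v|$ is even and $x_v=1-f_v$ when $|v|$ is odd. Then $\sum_vm_vx_v=\sum_{|v|\text{ odd}}m_v$. The sum $Z=\sum_vm_v(1+\theta x_v)$ is therefore the same for all balanced $f$, and we associate with $f$ the stochastic row
\[
\bigl(m_v(1+\theta x_v)/Z\bigr)_{v\in\Omega}.
\]

Let $I$ be any subset of $\Omega\times\{1,\dots,J\}$. Let $A$ be the matrix whose rows are associated with the following vectors:
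\begin{enumerate}
\item[(a)] the zero vector;
\item[(b)] $\one_{X_T}$, for $T\in\Omega\setminus\{T_1\}$;
\item[(c)] $\one_{X_{j,p}}+(d_{j,p}/m_j)e_j$, for $(j,p)\in I$.
\end{enumerate}
Those in (b) are balanced by \eqref{eq:balance}. Those in (c) are balanced because $j\notin X_{j,p}$, $0<d_{j,p}<m_j$ and $w(X_{j,p})=-(-1)^{|j|}d_{j,p}$. Thus $A\in\D_{n,k_0}$, where $n=k_0+|I|$. Lemma~\ref{lm:growth}(i) gives $J\le k\log k$, so $n\le k^3$. We write $f_{iv}$ and $x_{iv}$ for the coordinates belonging to row $i$.

The empty set is idle and $X_\emptyset=\Omega$. Hence both $f=0$ and $f=\one$ occur, and every column of $(x_{iv})$ contains a $0$ and a $1$. Each row of type (c) has exactly one loose entry, and the other rows have none.

For $B\in\D_{n,k_0}$, let $\Lambda(B)$ be the total slack of $B$ in the privacy constraints that are tight on $A$:
\[
\Lambda(B)=\sum_{(i,i',v):\ x_{iv}=1,\ x_{i'v}=0}(t\,b_{i'v}-b_{iv}).
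\]
This function is linear, is nonnegative on $\D_{n,k_0}$, and vanishes at $A$. We now show that a matrix with small slack reproduces all the numbers $d_{j,p}$, up to a common factor.

\begin{lemma}\label{lm:rigid}
Let $(m',y')$ be any representation of $B\in\D_{n,k_0}$, and put $\zeta=6k^3\Lambda(B)/\theta$. For the row $i$ belonging to $(j,p)\in I$, let $d'_{j,p}$ be $y'_{ij}$ if $|j|$ is even and $m'_j-y'_{ij}$ if $|j|$ is odd. Then there is $\tau\in\R$ such that
\[
|m'_v-\tau m_v|\le\zeta m_v\quad(v\in\Omega),\qquad
|d'_{j,p}-\tau d_{j,p}|\le\zeta d_{j,p}\quad((j,p)\in I).
\]
\end{lemma}

\begin{proof}
Put $\xi=2k\Lambda(B)/\theta$, so that $\zeta=3k^2\xi$. Each term of $\Lambda(B)$ equals $\theta(m'_v-y'_{iv})+t\theta y'_{i'v}$, a sum of two nonnegative numbers. Every position with $x_{iv}\in\{0,1\}$ occurs in some term, so $|y'_{iv}-m'_vx_{iv}|\le\Lambda(B)/\theta$ at these positions.

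Let $g_{iv}$ be $y'_{iv}$ for even $|v|$ and $m'_v-y'_{iv}$ for odd $|v|$. Then $|g_{iv}-m'_vf_{iv}|\le\xi/(2k)$ whenever $f_{iv}\in\{0,1\}$. The sum
\[
\sum_v(-1)^{|v|}g_{iv}=\sum_vy'_{iv}-\sum_{|v|\text{ odd}}m'_v
\]
is independent of $i$, and the row of type (a) shows that its absolute value is at most $\xi/2$. Define $V'$ and $w'$ from $m'$ by \eqref{eq:mw}. The rows of types (b) and (c) give
\begin{equation}\label{eq:approx}
|w'(X_T)|\le\xi\quad(T\ne T_1),\qquad
\bigl|w'(X_{j,p})+(-1)^{|j|}d'_{j,p}\bigr|\le\xi\quad((j,p)\in I).
\end{equation}

Put $\tau=V'_{T_1}$, $E=V'-\tau V$ and $w_E=w'-\tau w$. By linearity, \eqref{eq:cell} holds for $w_E$ and $E$. By \eqref{eq:balance} and \eqref{eq:approx}, $|w_E(X_T)|\le\xi$ for $T\ne T_1$. In particular, $|E_T|\le\xi$ for idle $T$.

Give each active $T_i$ height $i$, and give each top set height $N+1$. We claim that
\[
|E_T|\le(i-1)(k+1)\xi V_T\quad\text{for every active $T$ of height at most $i$.}
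\]
This holds for $i=1$, since $E_{T_1}=0$. Suppose it holds for some $i\le N$, and let $C$ be a cell of level $i$. Separating the active and idle terms in \eqref{eq:cell}, and using $|w(C)|\ge1$, we get
\[
|w_E(C)|\le\bigl((i-1)(k+1)+k\bigr)\xi\,|w(C)|.
\]
If $T^-=T_i$, the definition of $X_T$ and \eqref{eq:rec} now give
\[
|E_T|\le|w_E(X_T)|+\sum_{U\in\U(T)}|w_E(C(T^-,U))|
\le\xi+\bigl((i-1)(k+1)+k\bigr)\xi V_T.
\]
As $V_T\ge1$, this is at most $i(k+1)\xi V_T$, and the claim follows.

Since $N\le k-1$, we have shown that $|E_T|\le k^2\xi V_T$ for all active $T$, and that $|w_E(C)|\le k^2\xi|w(C)|$ for all cells of level at most $N$. The first bound gives
\[
|m'_v-\tau m_v|\le k^2\xi m_v+k\xi\le\zeta m_v.
\]
The set $X_{j,p}$ is a disjoint union of cells of one sign, so the second bound gives $|w_E(X_{j,p})|\le k^2\xi d_{j,p}$. Together with \eqref{eq:approx} and $d_{j,p}\ge1$, this yields
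\[
|d'_{j,p}-\tau d_{j,p}|\le\xi+k^2\xi d_{j,p}\le\zeta d_{j,p}.\qedhere
\]
\end{proof}

\begin{theorem}\label{th:construction}
The matrix $A$ is an extreme point of $\D_{n,k_0}$ with $s(A)=n$. Moreover,
\[
\dist(A,B)\ge\frac{\theta}{t^2k^{14}W_N}\qquad\text{for all }B\in\St_{n,k_0,n-1}.
\]
\end{theorem}

\begin{proof}
Suppose that $B\in\D_{n,k_0}$ and $\Lambda(B)=0$. By Lemma~\ref{lm:rigid} and the first paragraph of its proof, $m'=\tau m$ and $y'_{iv}=\tau m_vx_{iv}$ at every position. So $B$ is a multiple of $A$, and hence equals $A$. As the unique minimiser of a linear function, $A$ is an extreme point.

Next, put $\Lambda_0=\theta\eta/(12tk^6W_N)$ and suppose that $\Lambda(B)\le\Lambda_0$. We show that $s(B)\ge n$. Take any decomposition of $B$ into pieces, and apply Lemma~\ref{lm:rigid} to the resulting representation. Then $\zeta\le\eta/(2tk^3W_N)$. Since $B$ is stochastic,
\[
1\le t\sum_vm'_v\le t(\tau+\zeta)\sum_vm_v.
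\]
By Lemma~\ref{lm:growth}(iii), it follows that $\tau+\zeta\ge1/(tk^3W_N)\ge2\zeta/\eta$. Hence $\tau>0$ and $\zeta\le\eta\tau$.

Fix $j\in\Omega$. List the numbers $d'_{j,p}$ with $(j,p)\in I$ in order of increasing $p$, followed by $m'_j$. All are positive subset sums of the weights of the pieces of column $j$. By \eqref{eq:ratio}, the ratio of consecutive terms is at least
\[
2(1+4\eta)\frac{1-\eta}{1+\eta}\ge2.
\]
Lemma~\ref{lm:double} shows that column $j$ has at least $1+|\{p:(j,p)\in I\}|$ pieces. Summing over $j$ gives $s(B)\ge k_0+|I|=n$. Taking $B=A$ and using Lemma~\ref{lm:n}, we get $s(A)=n$.

We have shown that $\Lambda(B)>\Lambda_0$ whenever $s(B)<n$. By linearity, this holds throughout $\St_{n,k_0,n-1}$. On the other hand, $\Lambda$ has at most $n^2k\le k^7$ terms and vanishes at $A$, while $|a_{iv}-b_{iv}|\le\dist(A,B)$ at every position. Thus $\Lambda(B)\le2tk^7\dist(A,B)$. The result follows, because $\eta/24\ge1/k$ for large $k$.
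\end{proof}

\subsection{The exact and approximate costs}

At depth $N$, the construction allows any $n$ with $k_0\le n\le k_0(J_N+1)$. Put $L_k=k_0(J_F+1)$, an integer which does not depend on $\e$. We can now state our main result.

\begin{theorem}\label{th:main}
We have $L_k=k(\beta(k)-k)+O(k^{1.92})$. For all sufficiently large $k$ and every $\e>0$,
\begin{align*}
\sigma(n,k)&=n &&\text{if }n\le L_k,\\
L_k\le\sigma(n,k)&\le\tfrac12k^2\log k-k^2+2k&&\text{if }n\ge L_k.
\end{align*}
\end{theorem}

\begin{proof}
By Lemmas~\ref{lm:family} and~\ref{lm:growth}(i),
\[
\log(W_F/W_2)=\sum_{i=2}^{F-1}\bigl(|T_i|-1+O(\eta)\bigr)=\beta(k)-k+O(k^{0.92}).
\]
Since $\log\kappa=1+O(k^{-1/8})$ and $\beta(k)=O(k\log k)$, the same estimate holds for $J_F$. Multiplying by $k_0=k-O(\sqrt k)$ gives the formula for $L_k$.

Lemma~\ref{lm:n} gives $\sigma(n,k)\le n$, with equality for $n\le k_0$. For $k_0\le n\le L_k$, Theorem~\ref{th:construction} at depth $F$ and Lemma~\ref{lm:meaning}(iii) give $\sigma(n,k)\ge\sigma(n,k_0)=n$. The case $n\ge L_k$ follows from Lemma~\ref{lm:meaning}(iii) and Theorem~\ref{th:upper}.
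\end{proof}

Combining this with \eqref{eq:beta}, and noting that $\frac12\log\frac{16}3<1.21$, we obtain the bounds announced in the Introduction.

\begin{corollary}\label{cr:main}
For all sufficiently large $k$ and every $\e>0$,
\[
\tfrac12k^2\log k-1.21\,k^2\le\sigma(k)\le\tfrac12k^2\log k-k^2+2k.
\]
If $k$ is a power of two, then $\sigma(k)=\frac12k^2\log k-k^2+O(k^{1.92})$.
\end{corollary}

Stopping the construction at a smaller depth shows that the exponent in Theorem~\ref{th:round} is also correct.

\begin{theorem}\label{th:approx}
For all sufficiently large $k$ and all $1\le\ell<L_k$,
\[
\log\frac1{\rho(k,\ell)}=\bigl(1+O(k^{-1/8})\bigr)\frac{\ell}{k}+O_\e(\log k).
\]
\end{theorem}

\begin{proof}
By Theorem~\ref{th:round}, the left side is at least $\ell/k-\log(2tk)$.

For the other direction, let $N\ge3$ be the least depth with $n:=k_0(J_N+1)>\ell$. It exists because $\ell<L_k$. If $N=3$, then $W_N\le k^2$. Otherwise $J_{N-1}+1\le\ell/k_0$, so that $\log(W_{N-1}/W_2)\le(\ell/k_0)\log\kappa$; also $W_2\le k$ and $W_N\le kW_{N-1}$. In both cases,
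\[
\log W_N\le\bigl(1+O(k^{-1/8})\bigr)\frac\ell k+2\log k.
\]
Since $\ell\le n-1$, Theorem~\ref{th:construction} and Lemma~\ref{lm:meaning}(iii) give $\rho(k,\ell)\ge\theta/(t^2k^{14}W_N)$. Taking logarithms completes the proof.
\end{proof}

\section{Discussion}\label{sc:disc}

\begin{description}
\item[Decision problems:] By Lemma~\ref{lm:meaning}, every decision problem with $k$ actions has an optimal staircase mechanism with at most $\frac12k^2\log k-k^2+2k$ outputs, however many inputs there are. For large $k$, some problem with $L_k$ inputs has none with fewer than $L_k$ outputs. Theorem~\ref{th:approx} gives the worst-case loss in payoff for smaller output alphabets.

\item[Undominated mechanisms:] Let $n,k\ge2$. An extreme point $A$ with at least two non-zero columns cannot have a non-zero constant piece in a column $j$. Otherwise $A$ would be a proper convex combination of $\one e_j^T$ and another private mechanism. Its pieces therefore form a Blackwell-maximal mechanism, by \cite[Theorem 5]{NPL26}. The remaining extreme points $\one e_j^T$ are post-processings of any maximal mechanism with two outputs. Hence $\sigma(n,k)$ is also the least number of outputs which guarantees an optimal mechanism that is undominated.

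\item[Other utilities:] Suppose a utility is convex in the mechanism and cannot increase under post-processing. Its maximum over $\D_{n,k}$ is attained at an extreme point. It is therefore matched or exceeded by a staircase mechanism with at most $\sigma(k)$ outputs.

\item[Small $k$:] Since $H_3<2$, Theorem~\ref{th:upper} and Lemma~\ref{lm:n} give $\sigma(k)=k$ for $k\le3$. Example~\ref{ex:hlm} shows that $\sigma(4)\ge5$.

\item[The square polytope:] Adding zero columns preserves both extremality and $s$. By Theorem~\ref{th:main}, the polytope $\D_{n,n}$ of \cite{HLM17} has extreme points with $s(A)=n$ and only $(2+o(1))\sqrt{n/\log n}$ non-zero columns. By Theorem~\ref{th:upper}, the constant $2$ cannot be lowered.
\end{description}

\section{Conclusion}\label{sc:conc}

Removing the loose entries of an extreme point with $k$ outputs takes $(\frac12+o(1))k^2\log_2k$ outputs in the worst case. With fewer outputs, the error decays at the rate given by Theorem~\ref{th:approx}. The coefficient of $k^2$ in $\sigma(k)$ is $-1$ along powers of two, but for general $k$ we have only confined it to $[-1.21,-1]$. Our lower bounds are asymptotic, and we have not tried to optimise the size of $k$ at which they begin to apply. Exact values of $\sigma(k)$ for moderate $k$ would show how soon the cost matters in practice.

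\end{document}
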